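# Exact Asymptotics of Minimax Pseudo-Regret in Finite Partial Monitoring against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the leading constant of the minimax pseudo-regret $R_T^*$ in finite partial monitoring against adaptive adversaries. The classification theorem says that $R_T^*$ is zero or of order $T^\beta$, where $\beta\in\{1/2,2/3,1\}$. We prove that $R_T^*/T^\beta$ converges to a constant $\kappa\in(0,\infty)$ in every nontrivial game, with no symmetry or non-degeneracy assumption. For $\beta<1$, the constant is the maximum of the unique solution of a limit equation obtained from exploration by optimization. This need not be a differential equation. We solve it for binary prediction with a revealing action of excess cost $c\in(0,1/2]$, obtaining $R_T^*\sim(9c/\pi^2)^{1/3}T^{2/3}$. For $\beta<1$ and a known horizon, we also construct one algorithm with regret $(\kappa+o(1))T^\beta$ in adversarial environments and $O(\log T)$ in every stochastic environment with a unique optimal action. The results hold for all compact convex semialgebraic model classes with finitely many actions and signals.

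## 1 Introduction

Partial monitoring is a sequential decision problem in which a player chooses an action, incurs a loss, and observes a signal that need not reveal the loss. With finitely many actions and signals, it covers multi-armed and linear bandits, feedback graphs, label-efficient prediction and dynamic pricing. We consider the pseudo-regret $R_T=\max_b\mathbf E[\sum_{t=1}^T(\ell_t(a_t)-\ell_t(b))]$ against an environment that may react to past actions and signals. Its minimax value $R_T^*$ is known to be $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [Bartók et al., 2014, Lattimore and Szepesvári, 2019]. The upper and lower bounds behind this classification differ by game-dependent factors.

The optimal orders are attained by *exploration by optimization* (EXO) [Lattimore and Szepesvári, 2020], which selects a sampling distribution and an estimator by minimizing a one-round regret bound. Ito and Takemura [2023] showed that EXO also gives *best-of-both-worlds* (BOBW) guarantees in linear bandits: nearly optimal adversarial regret together with logarithmic stochastic regret. They proposed extending this connection to partial monitoring and general decision making. This raises two questions. Does every game have an optimal leading constant? If so, must a BOBW algorithm give up part of it?

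Theorem 1 answers the first question. In every nontrivial game,
$$R_T^*=(\kappa+o(1))\,T^\beta,\qquad 0<\kappa<\infty .$$
When $\beta<1$, we have $\kappa=\max w$, where $w$ is the unique solution of an equation $\mathcal H(w)=\beta w$ on the simplex of comparators. The operator $\mathcal H$ is the rescaled limit of the dual EXO problem as the learning rate tends to zero.

Theorem 2 answers the second. When $\beta<1$ and $T$ is known, a single algorithm attains the constant $\kappa$ and has $O(\log T)$ regret in each stochastic environment with a unique optimal action. Its adversarial regret can even be kept within an additive $O(\log^3T)$ of $R_T^*$. Table 1 compares these results with earlier bounds.

**Table 1: Dependence of regret on $T$.** Stochastic bounds are for a fixed environment with a unique optimal action.

| Reference | Games | Adversarial | Stochastic |
|---|---|---|---|
| Lattimore and Szepesvári [2019] | Nontrivial | $\Theta(T^\beta)$ | |
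| Ito and Takemura [2023] | Linear bandits | $O(\sqrt{T\log T})$ | $O(\log T)$ |
| Tsuchiya et al. [2024] | Non-degenerate, locally observable | $\tilde O(\sqrt T)$ | $O(\log T)$ |
| Tsuchiya and Ito [2024] | Globally observable | $O(T^{2/3})$ | $O(\log T)$ |
| Theorems 1 and 2 | Nontrivial, globally observable | $(\kappa+o(1))T^\beta$, optimal | $O(\log T)$ |

A diffusion approximation does not suffice at this generality. In a $\sqrt T$ game, the player can afford about $\sqrt T$ plays of a costly action. That action may produce, with probability about $1/\sqrt T$, a signal that changes the posterior by a constant. Proposition 1 shows that such jumps survive in $\mathcal H$. A second difficulty is that the losses of dominated actions need not be observable at all.

We therefore prove convergence without computing $\mathcal H$. Observability confines the adversary's useful moves to a small region (Lemma 4). This makes the rescaled values equicontinuous up to the boundary of the simplex, and makes the one-round problem stable under multiplicative changes of the prior. Semialgebraic geometry gives the existence of $\mathcal H$. Finally, multiplicative changes commute with Bayes' rule, which yields a uniqueness proof that allows jumps of any size.

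## 2 Related work

Cesa-Bianchi et al. [2006] established the $T^{2/3}$ rate in partial monitoring. The classification by observability is presented by Bartók et al. [2014], and Lattimore and Szepesvári [2019] give tight orders that include degenerate games. Lattimore and György [2021] related EXO to the information ratio, and Foster et al. [2022] related it to the decision-estimation coefficient. Our Lemma 1 is a version of their minimax duality.

Exact constants are known for prediction with full information, from Cover [1965] to the PDE analysis of Drenska and Kohn [2020]. Bayraktar et al. [2023] use a PDE on a space of measures to bound regret in a particular partial-monitoring problem.

Our value recursion is that of a repeated game with incomplete information on one side [Aumann and Maschler, 1995]. That theory gives the limit of $R_T^*/T$, so the case $\beta=1$ is classical. Exact $\sqrt T$ terms for special repeated games were found by Mertens and Zamir [1976] and De Meyer [1996], and Mertens [1998] studied the $T^{2/3}$ term caused by signals. We know of no published convergence result for general partial-monitoring games in either sublinear class.

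Several of our tools are established. Bewley and Kohlberg [1976] used semialgebraic geometry to prove convergence of game values with finitely many states. Our state space is a simplex, so we combine their idea with the convergence scheme of Barles and Souganidis [1991] and with Jensen's lemma (see Crandall et al. [1992]). The passage from discounted to finite-horizon values is in the spirit of Ziliotto [2016].

Our stochastic analysis uses Tsallis entropy and the self-bounding technique [Zimmert and Seldin, 2021]. Tsuchiya et al. [2023] introduced the restriction that the EXO sampling distribution dominate a multiple of the reference distribution. Further BOBW results include those in Table 1, the reductions of Dann et al. [2023], and the instance-dependent linear-bandit bounds of Zhao and Tan [2026]. These works control adversarial regret up to constant or logarithmic factors. Their stochastic constants are explicit, whereas we do not optimize ours.

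## 3 Problem setting

A *game* consists of a set $\mathcal A$ of $k$ actions, a finite signal set $\mathcal O$, and a set $\mathcal M$ of *models*. A model $M$ specifies losses $\ell_M\in[0,1]^{\mathcal A}$ and signal distributions $P_M(\cdot\mid a)$. We assume that $\mathcal M$ is nonempty, compact, convex and *semialgebraic*, meaning that it is defined by a finite Boolean combination of polynomial inequalities.

In round $t$, the environment chooses $M_t\in\mathcal M$. Without seeing it, the player chooses $a_t$ and observes $o_t\sim P_{M_t}(\cdot\mid a_t)$. The player knows $T$ and may randomize. Define
$$R_T(b)=\mathbf E\sum_{t=1}^T\big(\ell_{M_t}(a_t)-\ell_{M_t}(b)\big),\qquad R_T=\max_{b\in\mathcal A}R_T(b).$$

Finite partial monitoring is the case in which $\mathcal M$ is a polytope. Its vertices are outcomes, and its other points are randomizations over outcomes. The linear bandit of Ito and Takemura [2023] with a finite action set also fits, after rescaling the losses and randomly rounding the feedback to one bit.

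**Regimes of environments.** In an *adversarial environment*, $M_t$ may depend on $(a_s,o_s)_{s<t}$. The minimax regret $R_T^*$ is the infimum over players of the supremum of $R_T$ over these environments. In a *stochastic environment*, $M_t$ is a fixed model $M$. Write $\Delta_a(M)=\ell_M(a)-\min_{a'}\ell_M(a')$, and let $\Delta_{\min}$ be the smallest positive gap of $M$.

**Reduction to undominated comparators.** Two actions are *duplicates* if their losses agree in every model. Let $B$ contain one representative of each duplicate class that is the entire optimal set of some model.

Models in which only duplicates tie are dense, so every model has an optimal action in $B$. By the minimax theorem, every action is weakly dominated by a mixture over $B$. Hence $R_T=\max_{b\in B}R_T(b)$. If $|B|=1$, then $R_T^*=0$ and the game is *trivial*. We assume $|B|\ge2$ from now on.

**Observability.** Let $\mathcal C_a=\{M\in\mathcal M:\Delta_a(M)=0\}$. Distinct $b,c\in B$ are *neighbors* if $\dim(\mathcal C_b\cap\mathcal C_c)=\dim\mathcal M-1$. For neighbors, put $\mathcal N_{bc}=\{a:\mathcal C_b\cap\mathcal C_c\subseteq\mathcal C_a\}$.

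The game is *globally observable* if, for all neighbors $b,c$, the distributions $(P_M(\cdot\mid a))_{a\in\mathcal A}$ determine $\ell_M(b)-\ell_M(c)$. It is *locally observable* if the actions in $\mathcal N_{bc}$ suffice. Set
$$\beta=\begin{cases}1/2&\text{if the game is locally observable},\\ 2/3&\text{if it is globally but not locally observable},\\ 1&\text{otherwise},\end{cases}\qquad\quad \rho=\frac{1-\beta}{\beta}.$$

## 4 Exploration by optimization

### 4.1 Algorithm framework and regret analysis

Let $\mathcal P(I)$ be the set of distributions on a finite set $I$. A *potential* is a continuous concave function $u$ on $\mathcal P(B)$ that vanishes at the vertices. It is nonnegative, and $-u$ plays the role of a regularizer. For $G\in\mathbb R^B$, put
$$\Phi_u(G)=\max_{q\in\mathcal P(B)}\{\langle q,G\rangle+u(q)\}.$$
For a sampling distribution $p$ and a regret estimator $g:\mathcal A\times\mathcal O\to\mathbb R^B$, the EXO objective is
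$$\mathrm{EXO}_{u,G}(p,g)=\max_{b\in B,\,M\in\mathcal M}\mathbf E\big[\ell_M(a)-\ell_M(b)-g_b(a,o)+\Phi_u(G+g(a,o))\big]-\Phi_u(G),$$
where $a\sim p$ and $o\sim P_M(\cdot\mid a)$.

Given potentials $u_0,u_1,\dots$, the algorithm starts from $G_0=0$. In round $t$, it chooses $(p_t,g_t)$ to make $z_t=\mathrm{EXO}_{u_t,G_{t-1}}(p_t,g_t)$ small. It then plays $a_t\sim p_t$ and sets $G_t=G_{t-1}+g_t(a_t,o_t)$. Sum the definition of $z_t$ over rounds and use $G(b)\le\Phi_u(G)$. For every $b\in B$ and every bounded stopping time $\sigma$, this gives
$$R_\sigma(b)\le\max u_0+\mathbf E\sum_{t=1}^{\sigma}\big(z_t+\Phi_{u_t}(G_{t-1})-\Phi_{u_{t-1}}(G_{t-1})\big).\tag{1}$$

We next describe the dual problem. Extend each function on a simplex to nonnegative vectors by $u(q)=|q|\,u(q/|q|)$ and $u(0)=0$, where $|q|=\sum_bq_b$. For a tuple of models $\mathbf M=(M_b)_{b\in B}$, let
$$q^{a,o}=\big(q_bP_{M_b}(o\mid a)\big)_{b\in B}$$
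be the unnormalized posterior. Suppressing $\mathbf M$ from the notation, define
$$r_a(q)=\sum_bq_b\big(\ell_{M_b}(a)-\ell_{M_b}(b)\big),\qquad J_a(u;q)=u(q)-\sum_ou(q^{a,o}).$$
These are the Bayesian regret and the information gain of action $a$. A subscript $p$ denotes an average over $a\sim p$. For continuous $u$, put
$$\Lambda(u;q)=\max_{\mathbf M}\min_a\{r_a(q)-J_a(u;q)\},\qquad \mathcal Tu=u+\Lambda(u;\cdot).$$

**Lemma 1.** *Let $u$ be a potential, $G\in\mathbb R^B$, and $d(q)=\Phi_u(G)-\langle q,G\rangle-u(q)$. For every nonempty compact convex $\Pi\subseteq\mathcal P(\mathcal A)$,*
$$\inf_{p\in\Pi,\ g}\mathrm{EXO}_{u,G}(p,g)=\max_{q\in\mathcal P(B),\,\mathbf M}\ \min_{p\in\Pi}\{r_p(q)-J_p(u;q)-d(q)\}.$$
*For $\Pi=\mathcal P(\mathcal A)$, this equals $\Phi_{\mathcal Tu}(G)-\Phi_u(G)$.*

**Lemma 2.** *The map $\mathcal T$ preserves potentials, is monotone, and commutes with adding constants. Let $V_T=\mathcal T^T0$. Then $R_T^*=\max V_T$, and this value is nondecreasing in $T$. EXO with $u_t=V_{T-t}$ attains it to any prescribed accuracy.*

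All omitted proofs are in Appendix B.

### 4.2 Consequences of observability

Let $H_a^2(M,N)=\sum_o\big(\sqrt{P_M(o\mid a)}-\sqrt{P_N(o\mid a)}\big)^2$. Part (i) of the next lemma is the usual lower bound. Part (ii) controls how the gap of a comparator can differ between two models.

**Lemma 3.** *(i) $R_T^*=\Omega(T^\beta)$.*

*(ii) If $\beta<1$, there is $C_1\ge1$ such that, for all $c\in B$, $M,N\in\mathcal M$ and $\gamma>0$, some action $a$ satisfies*
$$\Delta_c(M)+\Delta_a(M)+\Delta_a(N)\le C_1\big(\Delta_c(N)+\gamma H_a^2(M,N)+\gamma^{-\rho}\big).$$

Lemmas 4–8 assume $\beta<1$. We use the Tsallis potential $\tau(q)=\sum_bq_b^\beta-1$ on $\mathcal P(B)$. Given $q\in\mathcal P(B)$ and $\mathbf M$, let $\bar M=\sum_bq_bM_b$ and
$$D=\min_a\sum_bq_b\Delta_a(M_b),\qquad S=\sum_bq_b\Delta_b(M_b),\qquad X=\sum_bq_b\Delta_b(\bar M).$$
These quantities are nonnegative. For every action $a$,
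$$\sum_bq_b\Delta_a(M_b)=\Delta_a(\bar M)+D,\qquad r_a(q)=\Delta_a(\bar M)+D-S.\tag{2}$$

**Lemma 4.** *There are $\nu\in(0,1]$ and $C$, depending only on the game, with the following property. If $\gamma>0$ and $r_a(q)+\nu(D+X)\ge\gamma J_a(\tau;q)$ for all $a$, then*
$$D+S+X\le C\gamma^{-\rho}\tau(q),\qquad q_b\sum_cq_c\Delta_c(M_b)\le C\gamma^{-\rho}q_b^\beta\quad(b\in B).$$

Since $\min_ar_a(q)\le D$, the lemma implies, for all $q$, $\mathbf M$ and $\gamma>0$,
$$\min_a\{r_a(q)+\nu(D+X)-\gamma J_a(\tau;q)\}\le2C\gamma^{-\rho}\tau(q).\tag{3}$$

### 4.3 The leading constant

Define $\Lambda_\gamma(u;q)=\gamma^\rho\Lambda(\gamma u;q)$, where $1/\gamma$ is the learning rate. Write $\Lambda_\gamma^+$ for its positive part.

Let $x\in\mathcal P(B)$ have support $I$ with $|I|\ge2$. A *test function at $x$* is a rational function $\varphi$ without poles on $\mathcal P(I)$ such that, for some $\varepsilon>0$,
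$$\varphi(q)\le\varphi(x)+\langle\nabla\varphi(x),q-x\rangle-\varepsilon\|q-x\|^2\qquad(q\in\mathcal P(I)).\tag{4}$$

**Lemma 5.** *For every test function $\varphi$ at $x$, the limit*
$$\mathcal H(\varphi;x)=\lim_{\gamma\to\infty}\Lambda_\gamma^+(\varphi;x)$$
*exists and is finite. If $\gamma_i\to\infty$ and $x_i\to x$ within $\mathcal P(I)$, then $\Lambda^+_{\gamma_i}(\varphi;x_i)\to\mathcal H(\varphi;x)$.*

We say that a potential $w$ *solves* $\mathcal H(w)=\beta w$ if the following viscosity conditions hold for every such $x$ and $\varphi$:

- If $x$ is the unique maximizer of $w-\varphi$ on $\mathcal P(I)$, then $\beta w(x)\le\mathcal H(\varphi;x)$.
- If $x$ is the unique minimizer of $w-\varphi$ on $\mathcal P(I)$, then $\beta w(x)\ge\mathcal H(\varphi;x)$.

**Theorem 1.** *For every nontrivial game as defined in Section 3, the minimax pseudo-regret against adaptive adversaries satisfies*
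$$\lim_{T\to\infty}R_T^*/T^\beta=\kappa\in(0,\infty).$$
*If $\beta<1$, exactly one potential $w$ solves $\mathcal H(w)=\beta w$. Moreover, $V_T/T^\beta\to w$ uniformly, and $\kappa=\max w$.*

The proof passes through a discounted problem. By Lemma 2, the map $U\mapsto(1+\beta\gamma^{-1/\beta})^{-1}\mathcal TU$ is a contraction on potentials in the supremum norm. Write its fixed point as $\gamma w_\gamma$. Then
$$\Lambda_\gamma(w_\gamma;\cdot)=\beta w_\gamma.\tag{5}$$

**Lemma 6.** *The family $(w_\gamma)_{\gamma>0}$ is uniformly bounded and equicontinuous on $\mathcal P(B)$.*

**Lemma 7.** *At most one potential solves $\mathcal H(w)=\beta w$.*

Lemma 6 provides limit points of $w_\gamma$. Lemma 5 shows that they are solutions, and Lemma 7 shows that they coincide. Appendix B.7 transfers this convergence to $V_T$.

### 4.4 Concrete examples

**Prediction with a revealing action.** The outcome is $\omega\in\{-1,1\}$. Two actions have losses $(1\pm\omega)/2$ and reveal nothing. A third has loss $1/2+c$ and reveals $\omega$. This is the standard example of a $T^{2/3}$ game. Its limit equation is $w^2w''=-9c/2$, whose solution is a rescaled cycloid.

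**Corollary 1.** *For every $c\in(0,1/2]$, this game has*
$$\lim_{T\to\infty}R_T^*/T^{2/3}=(9c/\pi^2)^{1/3}.$$

**A game with jumps.** Let $\omega\in\{-1,0,1\}$. Actions $1,2,3,4$ have respective losses
$$\frac{1+\omega}2,\qquad\frac{1-\omega}2,\qquad\frac12-\frac{|\omega|}4,\qquad1.$$
Actions $1,2,3$ report $\omega$ with probability $1/2$ and a uniformly random symbol from $\{-1,0,1\}$ otherwise. Action $4$ always reports $\omega$. The game is locally observable, with $B=\{1,2,3\}$.

**Proposition 1.** *In this game, there are two test functions at $x=(1/2,1/2,0)$ with the same value, gradient and Hessian at $x$ but different values of $\mathcal H(\cdot\,;x)$.*

Thus $\mathcal H$ need not be a second-order differential operator, even in the $\sqrt T$ class.

## 5 Best of both worlds with the optimal constant

**Theorem 2.** *Consider a nontrivial globally observable game. There is a constant $C$, depending only on the game, such that for every $T\ge2$ and $L\ge1$ some algorithm has both of the following guarantees.*

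*(i) In adversarial environments, $R_T\le R_T^*+CL\log T$.*

*(ii) In stochastic environments with a unique optimal action, $R_T\le C\Delta_{\min}^{-1/\rho}\log T$, provided that this bound is at most $L$.*

The bound in (ii) is $O(\log T/\Delta_{\min})$ for locally observable games and $O(\log T/\Delta_{\min}^2)$ otherwise. With $L=\lceil T^\beta/\log^2T\rceil$, Theorem 1 turns (i) into $(\kappa+o(1))T^\beta$. With $L=\lceil\log^2T\rceil$, (i) becomes $R_T^*+O(\log^3T)$. For either choice, the condition in (ii) holds for every fixed environment once $T$ is large, although the second choice requires a much larger $T$.

The algorithm first runs EXO with a Tsallis potential and tracks an observable quantity whose expectation bounds its regret. When that quantity reaches $L$, it restarts. After $\lceil\log_2T\rceil$ such runs, it switches to the algorithm of Lemma 2.

## 6 Limitations and future work

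The constant $\kappa$ concerns pseudo-regret against adversaries who see past actions and signals. It is an upper bound for oblivious adversaries, but we do not claim that it is exact for them. We also do not treat regret against the action that is best in hindsight on each realization.

The proof gives no rate of convergence, and in general $\mathcal H$ is specified as a limit of finite-dimensional programs. The algorithms need the horizon and are not shown to be efficient. The stochastic bound assumes a unique optimal action and has an unoptimized constant.

## A Notation and cited results

The symbol $\circ$ denotes the coordinatewise product, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, $C$ depends only on the game and may change between occurrences. We use four standard results.

- **Minimax theorem.** For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.
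- **Alexandrov's theorem.** A concave function has a second-order Taylor expansion at almost every interior point of its domain [Crandall et al., 1992, Appendix].
- **Semialgebraic limits.** Maxima and minima of semialgebraic functions over semialgebraic sets are semialgebraic in the remaining variables. A semialgebraic function on $(0,\infty)$ is eventually monotone [van den Dries, 1998].
- **Bretagnolle–Huber inequality.** $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$.

The quantity $J_a(f;q)$ is linear in $f$, zero for linear $f$, and nonnegative for concave $f$. It is also nonnegative if $q$ maximizes $f$ on $\mathcal P(\operatorname{supp}q)$. Consequently,
$$q\text{ maximizes }f-g\text{ on }\mathcal P(\operatorname{supp}q)\quad\Longrightarrow\quad\Lambda_\gamma(f;q)\le\Lambda_\gamma(g;q).\tag{6}$$

## B Omitted proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Represent $(q,\mathbf M)$ by $(q_b,q_bM_b)_{b\in B}$. These variables range over a compact convex set, and $r_a(q)$ and $q^{a,o}$ are linear in them.

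Fix $p$. The maximum over $(b,M)$ in the EXO objective equals the maximum over $(q,\mathbf M)$ of the corresponding $q$-average. This average is linear in the variables above and convex in $g$, so we may minimize over $g$ first. For any $y\ge0$, Fenchel duality gives
$$\inf_{h\in\mathbb R^B}\{|y|\,\Phi_u(G+h)-\langle y,h\rangle\}=\langle y,G\rangle+u(y).$$
Applying this to each $y=q^{a,o}$ yields$$\inf_g\mathrm{EXO}_{u,G}(p,g)=\max_{q,\mathbf M}\Big\{r_p(q)+\langle q,G\rangle+\sum_{a,o}p_au(q^{a,o})\Big\}-\Phi_u(G).$$
The expression in braces is linear in $p$ and concave in the other variables. A second application of the minimax theorem proves the lemma. ∎

*Proof of Lemma 2.* We have
$$\mathcal Tu(q)=\max_{\mathbf M}\min_a\Big\{r_a(q)+\sum_ou(q^{a,o})\Big\}.$$
This shows continuity, monotonicity and commutation with constants. In particular, $\mathcal T$ is nonexpansive in the supremum norm. The parametrization above shows that $\mathcal T$ preserves concavity. At the vertex $b$, a potential is mapped to $\max_M(-\Delta_b(M))=0$. Since $V_1\ge0=V_0$, the sequence $V_T$ is nondecreasing.

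Use $u_t=V_{T-t}$ and solve each EXO problem to accuracy $\delta/T$. Lemma 1 and (1) give $R_T\le\max V_T+\delta$.

Conversely, let the environment draw a hidden comparator $b\sim q$. In each round, it computes the posterior from the public history, chooses a tuple $\mathbf M$ that is maximizing for the remaining horizon, and uses $M_b$. Induction on the horizon shows that every deterministic player has average regret at least $V_T(q)$. The same then holds for randomized players. ∎

### B.2 Proof of Lemma 3

Consider a segment in $\mathcal M$ whose endpoints have no ties except between duplicates, and which avoids $\mathcal C_b\cap\mathcal C_c$ for all distinct non-neighbors $b,c\in B$. Such segments are dense, because the avoided sets have codimension at least two. Along such a segment, the successive optimal actions $b_0,\dots,b_n\in B$ are neighbors. In particular, neighbors exist.

**Part (i).** Choose neighbors $b,c$. If $\beta=2/3$, choose a pair that violates local observability. If $\beta=1$, choose one that violates global observability.

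Let $M_0$ lie in the relative interior of $\mathcal C_b\cap\mathcal C_c$. Its optimal actions are exactly $\mathcal N_{bc}$. It also lies in the relative interior of $\mathcal M$, since $\ell_M(b)-\ell_M(c)$ takes both signs on $\mathcal M$.

Choose a direction $v$ parallel to $\mathcal M$ that increases $\ell(c)-\ell(b)$ at unit rate. If $\beta=2/3$, choose it to preserve the signal distributions of $\mathcal N_{bc}$. If $\beta=1$, choose it to preserve all signal distributions. Put $M^\pm=M_0\pm\varepsilon v$, where $\varepsilon=\varepsilon_0T^{\beta-1}$ and $\varepsilon_0$ is a small constant. Every action satisfies $\Delta_a(M^+)+\Delta_a(M^-)\ge\varepsilon$. Since $M_0$ is a relative interior point, every action has KL divergence $O(\varepsilon^2)$ between the two models.

For $\beta\in\{1/2,1\}$, the KL divergence between the two histories is $O(1)$. For $\beta=2/3$, each informative play costs $\Omega(1)$ under $M^+$. So either the regret under $M^+$ is at least $T^{2/3}$, or the divergence is again $O(1)$. When it is $O(1)$, the Bretagnolle–Huber inequality shows that the two regrets sum to $\Omega(\varepsilon T)$.

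**Part (ii).** We first prove
$$\min_a\{\Delta_a(M)+\Delta_a(N)-\gamma H_a^2(M,N)\}\le C\gamma^{-\rho}.\tag{7}$$
By continuity, we may assume that the segment $[M,N]$ is as above. If $n=0$, take $a=b_0$. Otherwise, let
$$s=\sum_{i=1}^n\big|(\ell_M-\ell_N)(b_i)-(\ell_M-\ell_N)(b_{i-1})\big|.$$
Along the segment, each $\Delta_a$ is convex and nonnegative, and its slope increases by $s$ in total. Hence $\Delta_a(M)+\Delta_a(N)\le s$ whenever $a$ is optimal at an interior point of the segment. This includes all $a\in\mathcal N_{b_{i-1}b_i}$.

An observable loss difference is an affine function of the relevant signal distributions. Under local observability, one of these actions therefore satisfies $s\le CH_a(M,N)$. Then $s-\gamma H_a^2\le C^2/(4\gamma)$, proving (7).

Under global observability, some action $e$ satisfies $s\le CH_e(M,N)$. If $\gamma H_e^2\ge2$, take $a=e$. Otherwise $s\le C\sqrt{2/\gamma}$, and we take $a=b_0$. This proves (7).

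There is $c_0\in(0,1]$ such that each $c\in B$ has a model $M^c$ in which all its non-duplicates are worse by at least $c_0$. Put $x=\Delta_c(M)$. If $\Delta_c(N)\ge c_0x/8$, the claim follows directly from (7).

Otherwise, obtain $M'$ and $N'$ by mixing $M$ and $N$ with $M^c$, giving $M^c$ weight $x/4$. Each gap changes by at most $x/2$. Duplicates of $c$ have gap at least $x/2$ at $M'$. All other actions have gap at least $c_0x/4-\Delta_c(N)\ge c_0x/8$ at $N'$. Thus, for every $a$,
$$x+\Delta_a(M)+\Delta_a(N)\le(1+16/c_0)\big(\Delta_a(M')+\Delta_a(N')\big).$$
Apply (7) to $M',N'$ and use $H_a^2(M',N')\le H_a^2(M,N)$, which follows from joint convexity. ∎

### B.3 Proof of Lemma 4

For $1/2\le\beta\le2/3$, the weighted AM–GM inequality gives $\beta s+(1-\beta)t-s^\beta t^{1-\beta}\ge(1-\beta)(\sqrt s-\sqrt t)^2$. Hence
$$J_a(\tau;q)\ge\frac13\sum_bq_b^\beta H_a^2(M_b,\bar M).\tag{8}$$
Let $b^*$ be a largest coordinate of $q$. All other coordinates are at most $1/2$, so for any $b'\in B$,
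$$\frac15\sum_{b\ne b^*}q_b^\beta\le\tau(q)\le\sum_{b\ne b'}q_b^\beta.\tag{9}$$

Put $y=D-S+\nu(D+X)$. By (2), the hypothesis says that $\gamma J_a(\tau;q)\le\Delta_a(\bar M)+y$ for all $a$. In particular, $y\ge0$. For $\theta\in(0,1]$, to be chosen later, and $q_b>0$, set
$$\delta_b=\theta y+(\theta\gamma q_b^\beta)^{-\rho},\qquad Z=\theta y+(\theta\gamma)^{-\rho}\tau(q).$$

Apply Lemma 3(ii) to $(M_b,\bar M)$ and to $(\bar M,M_b)$, with parameter $\theta\gamma q_b^\beta/(3C_1)$. By (8), its Hellinger term is at most $\Delta_a(\bar M)+\theta y$. The term $\Delta_a(\bar M)$ cancels from both sides. With $C_2=3C_1^2$, we obtain for every $c\in B$
$$\Delta_c(M_b)\le C_2\big(\Delta_c(\bar M)+\delta_b\big),\qquad\Delta_c(\bar M)\le C_2\big(\Delta_c(M_b)+\delta_b\big).\tag{10}$$
Since $1-\beta\rho=\beta$, (9) gives $\sum_{b\ne b^*}q_b\delta_b\le5Z$. We claim that
$$D\le C_3Z,\qquad D+X\le C_3(S+Z),\tag{11}$$
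for some $C_3\ge1$ independent of $\theta$ and $\nu$.

Suppose first that $1-q_{b^*}\ge1/(2C_2)$. Then $\tau(q)\ge1/(10C_2)$, so $\sum_bq_b\delta_b\le(1+10C_2)Z$. Average the first inequality in (10) over $b\sim q$, with $c\in B$ optimal for $\bar M$. Average the second with $c=b$. These two bounds give (11).

Otherwise, apply the first inequality in (10) for $b\ne b^*$ and use (2). For every $c\in B$, this yields
$$D+\tfrac12\Delta_c(\bar M)\le q_{b^*}\Delta_c(M_{b^*})+5C_2Z.$$
Taking $c$ optimal for $M_{b^*}$ bounds $D$. Taking $c=b^*$ gives $\Delta_{b^*}(\bar M)\le2S+10C_2Z$. The second inequality in (10) bounds the remaining terms of $X$. This proves (11).

Now choose $\nu=1/(2C_3)$ and $\theta=1/(2C_3+1)$. The definition of $y$ and (11) give $y+S/2\le(C_3+1/2)Z$. Therefore
$$y+S\le(2C_3+1)(\theta\gamma)^{-\rho}\tau(q).$$
Substituting into (11) proves the first assertion. For the second, (10) gives $q_b\sum_cq_c\Delta_c(M_b)\le C_2q_b(X+\delta_b)$, and $\tau\le k$. ∎

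### B.4 Proof of Lemma 5

We first show that the one-round problem is stable under multiplicative changes of the prior.

**Lemma 8.** *Let $x,y\ge0$ be nonzero vectors with $|x|\le2$ and $y/\theta\le x\le\theta y$, where $1\le\theta\le2$. Suppose that $\varepsilon>0$ and, for every $\mathbf M$ and $a$,*
$$J_a(f;x)\ge\max\{\theta J_a(g;y),\ \varepsilon J_a(\tau;x)\}.$$
*Then $\Lambda_\gamma^+(f;x)\le\theta\Lambda_\gamma^+(g;y)+C(\theta-1)\varepsilon^{-\rho}$ for every $\gamma>0$.*

*Proof.* It suffices to consider tuples with $r_a(x)\ge\gamma J_a(f;x)$ for all $a$. Write $S(x)=\sum_bx_b\Delta_b(M_b)$. Lemma 4 and homogeneity give $S(x)\le C(\varepsilon\gamma)^{-\rho}$.

We have $r_a(x)=\sum_bx_b\Delta_a(M_b)-S(x)$, and both sums have nonnegative terms. Hence
$$r_a(x)\le\theta r_a(y)+(\theta^2-1)S(x).$$
Subtract $\gamma J_a(f;x)\ge\theta\gamma J_a(g;y)$ and minimize over $a$. ∎

Let $Q_a(x)=J_a(-\|\cdot\|^2;x)$. For normalized $x$, this is the expected squared displacement of the posterior. On a fixed face $\mathcal P(I)$, the following facts hold uniformly in $\mathbf M$ and $a$.

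**(a)** Condition (4) implies $J_a(\varphi;x)\ge\varepsilon Q_a(x)$.

**(b)** For $x$ in a compact subset $K$ of the relative interior, $J_a(\tau;x)\le C_KQ_a(x)$. Indeed, $\tau$ is bounded on the face and smooth near $K$.

**(c)** If $\varphi$ is rational without poles on the face, then as $z\to\mathbf 1$,
$$|J_a(\varphi;x\circ z)-J_a(\varphi;x)|\le o(1)\,Q_a(x),$$
uniformly in $x\in\mathcal P(I)$. To see this, note that $(x\circ z)^{a,o}=x^{a,o}\circ z$. Thus $J_a(\varphi;x\circ z)=J_a(\varphi(\cdot\circ z);x)$, and $\varphi(\cdot\circ z)\to\varphi$ in $C^2$ on the face. In particular, $Q_a(x\circ z)=(1+o(1))Q_a(x)$.

*Proof of Lemma 5.* By (a) and (b), $J_a(\varphi;x)\ge\varepsilon'J_a(\tau;x)$ for some $\varepsilon'>0$. Thus (3) bounds $\Lambda_\gamma^+(\varphi;x)$ uniformly in $\gamma$. This quantity is semialgebraic in $\gamma$, so it is eventually monotone and converges. Rescaling $\gamma$ shows that $\mathcal H(c\varphi;x)=c^{-\rho}\mathcal H(\varphi;x)$ for $c>0$.

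Now let $x_i\to x$ and $\gamma_i\to\infty$. By (a)–(c), $J_a(\varphi;x_i)=(1+o(1))J_a(\varphi;x)$. Also, $J_a(\varphi;x_i)\ge\varepsilon''J_a(\tau;x_i)$ for a fixed $\varepsilon''>0$ and all large $i$. For any fixed $c>1$, Lemma 8 therefore gives
$$\Lambda^+_{\gamma_i}(c\varphi;x)-o(1)\le\Lambda^+_{\gamma_i}(\varphi;x_i)\le\Lambda^+_{\gamma_i}(\varphi/c;x)+o(1).$$
Let $i\to\infty$ and then $c\downarrow1$. ∎

### B.5 Proof of Lemma 6

By (5) and (6), a continuous function $F$ satisfies $w_\gamma\le F$ whenever $\Lambda_\gamma(F;q)\le\beta F(q)$ at a maximizer $q$ of $w_\gamma-F$. By (3), a sufficiently large constant multiple of $\tau$ has this property. Hence $0\le w_\gamma\le C$.

We next control the boundary. Fix $b\in B$ and $\varepsilon\in(0,1]$. Let $q'$ denote $q$ with its $b$-th coordinate set to zero. We claim that there is $K_\varepsilon$, independent of $\gamma$, such that
$$w_\gamma(q)\le F(q):=w_\gamma(q')+\varepsilon\tau(q)+\varepsilon+K_\varepsilon q_b\qquad(q\in\mathcal P(B)).\tag{12}$$

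Let $q$ maximize $w_\gamma-F$. If $q_b\ge1/2$, the claim follows from boundedness for large $K_\varepsilon$. Suppose that $q_b<1/2$. To bound $\Lambda_\gamma(F;q)$, it suffices to consider tuples with $r_a(q)\ge\gamma J_a(F;q)$ for all $a$. Since
$$J_a(F;q)=J_a(w_\gamma;q')+\varepsilon J_a(\tau;q),$$
Lemma 4 applies to such a tuple with parameter $\varepsilon\gamma$.

By concavity, the minimax theorem and (5), there is one distribution $p$ such that, for *every* tuple,
$$r_p(q')-\gamma J_p(w_\gamma;q')\le\beta\gamma^{-\rho}w_\gamma(q').\tag{13}$$
Apply (13) to the tuple whose entries all equal $M_b$. Its information gain is zero, so
$$|q'|\,\Delta_p(M_b)\le\sum_cq'_c\Delta_c(M_b)+C\gamma^{-\rho}.$$
This controls the loss of $p$ even if $p$ uses actions whose losses are unobservable. Lemma 4 now gives $q_b\Delta_p(M_b)\le C(\varepsilon\gamma)^{-\rho}q_b^\beta$.

For the original tuple, $r_p(q)\le r_p(q')+q_b\Delta_p(M_b)$. Using (13) again, we conclude that
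$$\Lambda_\gamma(F;q)\le\beta w_\gamma(q')+C\varepsilon^{-\rho}q_b^\beta\le\beta F(q)$$
for large enough $K_\varepsilon$. This proves (12).

Being concave, homogeneous and nonnegative, $w_\gamma$ is nondecreasing in every coordinate. Suppose that $q,\tilde q\in\mathcal P(B)$ satisfy $\|q-\tilde q\|_\infty\le\delta^2<1$. Use the homogeneous form of (12) to delete, one at a time, all coordinates of $q$ that are at most $\delta$. The remaining vector is at most $\tilde q/(1-\delta)$. Hence
$$w_\gamma(q)\le\frac{w_\gamma(\tilde q)}{1-\delta}+k^2\varepsilon+kK_\varepsilon\delta.$$
Choosing first $\varepsilon$ and then $\delta$ proves equicontinuity. ∎

### B.6 Proof of Lemma 7

Suppose that $u,v$ are solutions and $u>v$ somewhere. Choose a minimal face $\mathcal P(I)$ on which this happens, and work on that face. Then $|I|\ge2$, and $u\le v$ on its relative boundary. Let $m=\max(u-v)>0$. The set $K=\{u-v\ge m/2\}$ is a compact subset of the relative interior. Fix $\varepsilon\in(0,1]$ with $\varepsilon(1+\max v)\le m/8$.

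**Step 1: Regularization.** For large $n$, define
$$\hat u(q)=\max_{y\ge0}\{u(y)-n\chi^2(y,q)\},\qquad\chi^2(y,q)=\sum_b\frac{(y_b-q_b)^2}{q_b},$$
where $y_b=0$ whenever $q_b=0$. This function is upper semicontinuous.

We have $\|y-q\|_1\le\chi$, and a maximizer satisfies $n\chi^2\le u(y)\le(1+\chi)\max u$. Thus $\chi=O(n^{-1/2})$. It follows that $\hat u\to u$ uniformly. For $q\in K$, the ratios $y_b/q_b$ tend uniformly to one.

Put $\phi(q)=\hat u(q)-(1+\varepsilon)v(q)+\varepsilon\|q\|^2$. Take $n$ large enough that $\hat u-u\le m/16$. For every tangent vector $\xi$ with $\|\xi\|\le m/16$, the function $\phi-\langle\xi,\cdot\rangle$ is uniformly within $m/4$ of $u-v$. Its maximizers therefore lie in $K$. Call them *contact points* with slope $\xi$.

**Step 2: A contact point where $v$ is twice differentiable.** This step is the argument of Jensen's lemma. At any $x\in K$, the function $\hat u$ is touched from below by a smooth function $u(y)-n\chi^2(y,\cdot)$. The function $-v$ is touched from below by an affine function. Consequently, for fixed $n$, there are $L,h_0>0$ such that each contact point $x$ with slope $\xi$ satisfies
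$$\phi(x+h)\ge\phi(x)+\langle\xi,h\rangle-L\|h\|^2\qquad(\|h\|\le h_0).$$
In particular, $x$ determines $\xi$.

If $x'$ is a contact point with slope $\xi'$, combining this inequality with maximality at $x$ and $x'$ gives
$$\langle\xi-\xi',\,x+h-x'\rangle\le L\|h\|^2.$$
Choose $x+h-x'$ to have length $\|x-x'\|$ and direction $\xi-\xi'$. We obtain $\|\xi-\xi'\|\le4L\|x-x'\|$ whenever $\|x-x'\|\le h_0/2$.

The slope map is thus locally Lipschitz, and its image contains a ball of the tangent space. The contact set is therefore not null. By Alexandrov's theorem, it contains a point $x$ at which $v$ has a second-order expansion.

**Step 3: Test functions.** Write $v(q)=P_2(q)+\|q-x\|^2\zeta(q)$, where $P_2$ is quadratic and $\zeta$ is continuous on the face. Approximating $\zeta$ uniformly by a polynomial gives a polynomial $\psi$ with
$$v(q)-\tfrac\varepsilon4\|q-x\|^2\le\psi(q)\le v(q)-\tfrac\varepsilon8\|q-x\|^2.\tag{14}$$
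Since $v$ is concave, $\psi$ is a test function at $x$. Also, $v-\psi$ has its unique minimum there. Hence
$$\mathcal H(\psi;x)\le\beta v(x).\tag{15}$$

The contact property and (14) give a linear function $l$ such that
$$\hat u(q)\le(1+\varepsilon)\psi(q)+l(q)-\tfrac\varepsilon2\|q-x\|^2,$$
with equality at $x$. Let $y=x\circ z$ attain the maximum defining $\hat u(x)$. Then
$$u(q\circ z)-n\sum_bq_b(z_b-1)^2\le\hat u(q),$$
again with equality at $x$. The penalty here is linear in $q$.

Define a homogeneous function $\varphi$ by
$$\varphi(q\circ z)=(1+\varepsilon)\psi(q)+l(q)+n\sum_bq_b(z_b-1)^2.$$
Then $u\le\varphi$ on the face, with equality only at $y/|y|$. The map $q\mapsto q\circ z/|q\circ z|$ is a rational bi-Lipschitz bijection of the face, with an inverse of the same form. Hence $\varphi$ is a test function at $y/|y|$. Extending $\mathcal H(\varphi;\cdot)$ homogeneously, we get
$$\beta u(y)\le\mathcal H(\varphi;y).\tag{16}$$

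**Step 4: Comparison.** For every tuple and action,
$$J_a(\varphi;y)=(1+\varepsilon)J_a(\psi;x)\ge\tfrac\varepsilon8Q_a(x).$$
By facts (b) and (c) of Appendix B.4, this is at least $\varepsilon'J_a(\tau;y)$ for all large $n$. Here $\varepsilon'>0$ depends on $K$ and $\varepsilon$, but not on $n$.

Let $\theta=\max_{b\in I}\max\{z_b,1/z_b\}$. Since $\theta\to1$, we eventually have $\theta\le1+\varepsilon$. Apply Lemma 8, let $\gamma\to\infty$, and use (15) and (16). This gives
$$\beta u(y)\le\theta\beta v(x)+C(\theta-1)(\varepsilon')^{-\rho}.$$
As $n\to\infty$, this contradicts $u(x)-v(x)\ge m/2$. Therefore $u\le v$, and exchanging their roles proves equality. ∎

### B.7 Proof of Theorem 1

Positivity follows from Lemma 3(i). Lemma 2 gives $\max V_{T+T'}\le\max V_T+\max V_{T'}$. Subadditivity therefore proves convergence when $\beta=1$. Assume $\beta<1$.

**Discounted values.** By Lemma 6 and the Arzelà–Ascoli theorem, every sequence $\gamma_i\to\infty$ has a subsequence along which $w_{\gamma_i}$ converges uniformly to a potential $w$.

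Let $\varphi$ be a test function at $x$, and suppose that $w-\varphi$ has its unique maximum on $\mathcal P(I)$ at $x$. Maximizers $x_i$ of $w_{\gamma_i}-\varphi$ on that face converge to $x$. By (5) and (6),
$$\beta w_{\gamma_i}(x_i)\le\Lambda^+_{\gamma_i}(\varphi;x_i).$$
Lemma 5 gives $\beta w(x)\le\mathcal H(\varphi;x)$. At a minimum, the reverse inequality follows in the same way, using $w_{\gamma_i}\ge0$.

Thus $w$ is a solution. By Lemma 7 it is unique, so $w_\gamma\to w$ uniformly as $\gamma\to\infty$.

**Finite horizons.** Put $U_T=T^\beta w_{T^\beta}$. Then $\Lambda(U_T;\cdot)=\beta U_T/T$. Since $J_a(U_T;\cdot)\ge0$,
$$\mathcal T(cU_T)\le(c+\beta/T)U_T\quad(c\ge1),\qquad\mathcal T(cU_T)\ge(c+\beta/T)U_T\quad(0\le c\le1).$$
In particular, $0\le V_T\le\mathcal T^TU_T\le2U_T$. Hence $A=\limsup_T\|V_T/T^\beta-w\|_\infty$ is finite.

Fix $\varepsilon\in(0,1/2)$, and let $T'=\lfloor(1-\varepsilon)T\rfloor$ and $m=T-T'$. Iterating the two inequalities gives
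$$\mathcal T^mU_{T'}\le(1+\beta m/T')U_{T'},\qquad\mathcal T^m\big((1-\beta m/T)U_T\big)\ge U_T.$$
Up to a uniform error $(O(\varepsilon^2)+o(1))T^\beta$, both arguments of $\mathcal T^m$ equal $(T')^\beta w$, and both right-hand sides equal $T^\beta w$. Since $V_T=\mathcal T^mV_{T'}$ and $\mathcal T$ is nonexpansive,
$$A\le(1-\varepsilon)^\beta A+O(\varepsilon^2).$$
Thus $A=O(\varepsilon)$ for every $\varepsilon$, so $A=0$. Lemma 2 completes the proof. ∎

### B.8 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Here $B=\{+,-\}$, $\beta=2/3$ and $\rho=1/2$. Let $s\in(0,1)$ be the prior of $+$, and let $\mu_\pm$ be the mean outcomes under $M_\pm$. Put
$$\bar\mu=s\mu_++(1-s)\mu_-,\qquad v=s(1-s)(\mu_--\mu_+).$$
The three Bayesian regrets are
$$v+(1-s)\bar\mu,\qquad v-s\bar\mu,\qquad c+v-(s-\tfrac12)\bar\mu.$$
Only the revealing action changes the posterior. It moves it by $-\omega v/(1+\omega\bar\mu)$, with probability $(1+\omega\bar\mu)/2$.

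Let $\varphi$ be a test function at $s$, and put $W=-\varphi''(s)>0$. Suppose that a tuple has nonnegative value in the problem defining $\Lambda(\gamma\varphi;s)$. By (4), the revealing action forces $v=O(\gamma^{-1/2})$. The other two actions force $\bar\mu=O(v)$. The revealing action then gives
$$\gamma(W/2+o(1))v^2\le c+o(1).$$
The value of the tuple is at most $v$. Conversely, for fixed $\delta\in(0,1)$, the choice $\bar\mu=0$ and $v=(1-\delta)\sqrt{2c/(\gamma W)}$ has value $v$ for large $\gamma$. Hence $\mathcal H(\varphi;s)=\sqrt{2c/W}$.

By the second-derivative test, any potential that is smooth on $(0,1)$ and satisfies $w^2w''=-9c/2$ is a solution. The curve
$$s=\frac{t-\sin t}{2\pi},\qquad w=\frac\kappa2(1-\cos t),\qquad0\le t\le2\pi,$$
defines a potential with maximum $\kappa$ and $w^2w''=-\pi^2\kappa^3/2$. Take $\kappa^3=9c/\pi^2$ and apply Theorem 1. ∎

*Proof of Proposition 1.* On the edge $\{1,2\}$, let $s=q_1$ and
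$$\varphi_K(s)=-(s-\tfrac12)^2-K(s-\tfrac12)^4,\qquad K\ge0.$$
These test functions agree to second order at $s=1/2$.

Let $M_1$ produce $-1$ with probability $\delta/\gamma$, and let $M_2$ produce $+1$ with that probability. Both produce $0$ otherwise. For $\varphi_0$, actions $1,2,3$ have regret at least $\delta/(4\gamma)$ and information gain $O(\delta^2/\gamma^2)$. Action $4$ has regret at least $1/2$ and information gain $\delta/(4\gamma)$. A small fixed $\delta>0$ gives $\mathcal H(\varphi_0;x)>0$.

For a general tuple, put $v=(\mathbf E_{M_2}\omega-\mathbf E_{M_1}\omega)/4$ and $y=\mathbf E_{\bar M}|\omega|$. Then $r_1+r_2=2v$ and $r_3=v-y/4$. So a tuple of positive value has value at most $v$ and satisfies $y\le4v$.

Under action $4$, the outcomes $\pm1$ have total probability $y$. They contribute at least $v$ to the expected absolute displacement of the posterior. By Hölder's inequality,
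$$J_4(\varphi_K;x)\ge Kv^4/y^3\ge Kv/64.$$
Since $r_4\le1$, positive value requires $\gamma v\le64/K$. Hence $\mathcal H(\varphi_K;x)\le64/K$, which is less than $\mathcal H(\varphi_0;x)$ for large $K$. ∎

### B.9 Proof of Theorem 2

**One run.** Use $u_t=\gamma_t\tau$ with $\gamma_t=\Gamma t^\beta$, where $\Gamma\ge1$ is a large game-dependent constant. Let $\pi_t$ attain the maximum defining $\Phi_{u_t}(G_{t-1})$. It has full support on $B$. With $\alpha=\nu/4$, restrict the sampling distribution to
$$\Pi_t=\{(1-\alpha)p+\alpha\pi_t:p\in\mathcal P(\mathcal A)\}.$$

We bound the value in Lemma 1, omitting the index $t$. We have $d(q)=\gamma\mathcal D$, where
$$\mathcal D=\sum_b\mathcal D_b,\qquad\mathcal D_b=\pi_b^\beta h(q_b/\pi_b),\qquad h(s)=1+\beta(s-1)-s^\beta\ge0.$$
The function $h$ is bounded away from zero on $[0,1/2]$, and so is $h(s)/s^\beta$ on $[2,\infty)$. Therefore
$$\pi_b\le2q_b+C\mathcal D_b,\qquad q_b^\beta\le2\pi_b^\beta+C\mathcal D_b.$$
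By (2) and (9), these imply
$$r_\pi(q)\le2X+D+C\mathcal D,\qquad\tau(q)\le10\tau(\pi)+C\mathcal D.$$
Use $J_\pi\ge0$, the inequality $2\alpha\le(1-\alpha)\nu$, and (3). The expression in Lemma 1 is then at most
$$(1-\alpha)\min_a\{r_a(q)+\nu(D+X)-\gamma J_a(\tau;q)\}+(C-\gamma)\mathcal D\le C'\gamma^{-\rho}\tau(\pi),$$
provided that $\Gamma$ is large enough. Since $\tau(\pi_t)>0$, we can choose $(p_t,g_t)$ with $z_t\le2C'\gamma_t^{-\rho}\tau(\pi_t)$.

The change of potential in (1) costs at most $(\gamma_t-\gamma_{t-1})\tau(\pi_t)$. Consequently, for every bounded stopping time $\sigma$ and every $b\in B$,
$$R_\sigma(b)\le\mathbf EY_\sigma,\qquad Y_t=C_4\sum_{s=1}^ts^{\beta-1}\tau(\pi_s).\tag{17}$$
The process $Y_t$ is observable and has increments at most $C_4k$.

In a stochastic environment with unique optimal action $b^*$, we have $b^*\in B$. The restriction to $\Pi_t$ gives
$$R_\sigma(b^*)\ge\alpha\Delta_{\min}\,\mathbf E\sum_{t\le\sigma}(1-\pi_{t,b^*}).$$
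Also, $\tau(\pi_t)\le k(1-\pi_{t,b^*})^\beta$. For $\sigma\le T$, Hölder's inequality and (17) imply
$$\mathbf EY_\sigma\le C(\log T)^{1-\beta}\big(\mathbf EY_\sigma/\Delta_{\min}\big)^\beta.$$
Rearranging gives
$$\mathbf EY_\sigma\le A:=C_5\Delta_{\min}^{-1/\rho}\log T.\tag{18}$$

**Restarts.** End a run when $Y_t\ge L$ or the horizon is reached. Start each new run afresh, and allow at most $m=\lceil\log_2T\rceil$ runs. If rounds remain, use the algorithm of Lemma 2 for the remaining horizon, with accuracy one. The bounds above hold conditionally on the history at the start of each run.

In an adversarial environment, each run contributes at most $L+C_4k$ to $R_T(b)$. By Lemma 2, the final phase contributes at most $R_T^*+1$. This proves (i).

In a stochastic environment with $2A\le L$, each run that starts has conditional expected regret at most $A$. By (18) and Markov's inequality, it reaches the threshold with conditional probability at most $1/2$. The runs therefore contribute at most $2A$ in total. The final phase is reached with probability at most $2^{-m}\le1/T$, so it contributes at most one. Enlarging $C$ proves (ii). ∎
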